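# Entropy Bounds for Convex Combinations of Kernel Functions via Integer Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the entropy bounds of Smola, Williamson and Schölkopf for linear programming machines. Their argument quotes the Maurey–Carl inequality for operators from a Hilbert space into $\ell_\infty^m$. We obtain that inequality, with its sharp logarithmic factor, by minimizing one function over $\mathbb Z^m$ and summing one geometric series. The constants $5.3771$ and $6$ in their theorem improve to $\sqrt6$ and $1$.

## 1 Introduction

Smola, Williamson and Schölkopf [9, Theorem 7] have shown that the eigenvalues of a symmetric kernel $k$ control the capacity of linear programming machines. The hypothesis class is

$$\Lambda\mathcal F_1=\Big\{\sum_i\alpha_i k(y_i,\cdot)\ \Big|\ y_i\in C,\ \sum_i|\alpha_i|\le\Lambda\Big\},\tag{1}$$

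where $C$ is the domain of the data and $\Lambda>0$. They factor evaluation on $m$ sample points into a diagonal operator followed by an operator $S:\ell_2\to\ell_\infty^m$. The difficulty lies in bounding the entropy numbers of $S$. For this they quote the Maurey–Carl inequality [2], and for its constant they refer to a typescript. A proof with explicit constants later appeared in [14].

We know of three approaches to such bounds.

- **Duality.** One estimates the adjoint of $S$ and applies a duality theorem for entropy numbers [1]. Temlyakov [11] obtains the sharp logarithm in this way, using also a greedy approximation theorem and an inequality between entropy and sparse approximation.
- **Gaussian measure.** The dual Sudakov inequality [8] bounds the logarithm of the covering number by $O(\epsilon^{-2}\log 2m)$; see [6, Appendix A] for a recent account. The sharp logarithm needs a further argument (compare [3]).
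- **Mistake bounds.** Zhang [15] discretizes the function values, runs a perceptron on an augmented problem and counts its possible outputs. This is the closest earlier work. It gives $O(\epsilon^{-2}\log(m/\epsilon))$, which also falls short of the logarithm required in [9].

The proof below reaches the sharp bound directly, without duality, probability or an iterative algorithm. Its two devices are familiar. The first is the energy decrement behind the weak regularity lemma of Frieze and Kannan [5]; see [10, Corollary 2.5] for a Hilbert space version and [13] for one with fixed step size. We phrase it as the optimality condition of a lasso problem [12] over the integers. The second is the counting of lattice points by a generating function, as in [7]. Our contribution is the observation that these two steps already give the full inequality with a small constant. The factorization is that of [9], and we reprove it. No cited result is used in any proof.

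Section 2 fixes notation and carries out the minimization, Section 3 does the counting, and Section 4 deduces the theorem. The statement in [9] has two misprints, the sign of an exponent and a missing factor in the definition of the operator. Section 5 shows that both corrections are necessary.

## 2 Basic Tools

All spaces are real, and $U$ denotes the closed unit ball of the Hilbert space at hand. The logarithm $\log$ may be taken to any fixed base $\ge2$, in particular $2$ or $e$.

The entropy number $\epsilon_n(M)$ of a subset $M$ of a normed space is the infimum of all $\epsilon>0$ such that $n$ closed balls of radius $\epsilon$ cover $M$. For an operator $S$ we put $\epsilon_n(S):=\epsilon_n(SU)$, so that $\epsilon_1(S)\le\|S\|$. As usual [4], the centers are arbitrary. Requiring them to lie in $M$ at most doubles $\epsilon_n(M)$, by the triangle inequality.

**Proposition 1 (Approximation by integer combinations)** *Let $w,u_1,\dots,u_m\in U$ and $\epsilon>0$. Then some $z\in\mathbb Z^m$ satisfies*

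$$\|z\|_1\le\epsilon^{-2}\qquad\text{and}\qquad\max_{i\le m}\Big|\Big\langle w-\epsilon\sum_j z_ju_j,\ u_i\Big\rangle\Big|\le\epsilon.\tag{2}$$

**Proof** On $\mathbb Z^m$ consider

$$F(z):=\Big\|w-\epsilon\sum_j z_ju_j\Big\|^2+\epsilon^2\|z\|_1.\tag{3}$$

Since $F(0)\le1$, every $z$ with $F(z)\le F(0)$ has $\|z\|_1\le\epsilon^{-2}$. There are finitely many such points, so one of them, $z$, minimizes $F$. Put $r:=w-\epsilon\sum_jz_ju_j$. For each coordinate vector $e_i$ and both signs,

$$0\le F(z\pm e_i)-F(z)\le\mp2\epsilon\langle r,u_i\rangle+\epsilon^2\|u_i\|^2+\epsilon^2.$$

Hence $|\langle r,u_i\rangle|\le\epsilon$. ∎

## 3 Bounds for Linear Functions

Counting the vectors $z$ in (2) gives the inequality that [9] quotes.

**Proposition 2 (Maurey–Carl inequality for Hilbert spaces)** *Let $u_1,\dots,u_m\in U$ and $Sw:=(\langle w,u_i\rangle)_{i\le m}\in\ell_\infty^m$. Then for all $n\ge2$*

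$$\epsilon_n(S)\le\sqrt6\,\log^{-1/2}n\ \log^{1/2}\Big(1+\frac m{\log n}\Big).\tag{4}$$

**Proof** Let $\epsilon$ be the right hand side of (4), and let $Z:=\{z\in\mathbb Z^m:\|z\|_1\le\epsilon^{-2}\}$. By Proposition 1, the balls of radius $\epsilon$ around the points $S(\epsilon\sum_jz_ju_j)$, $z\in Z$, cover $SU$. It remains to show that $|Z|\le n$.

Put $\xi:=m/\log n$ and $q:=(1+\xi)^{-3}$, so that $q^{-1/\epsilon^2}=\sqrt n$. Each $z\in Z$ contributes at least $1$ to the following sum, which is a product of geometric series:

$$|Z|\le\sum_{z\in\mathbb Z^m}q^{\|z\|_1-1/\epsilon^2}=\sqrt n\,\Big(1+\frac2{(1+\xi)^3-1}\Big)^m.\tag{5}$$

The last bracket is at most $2^{1/(2\xi)}=e^{\tau/\xi}$, where $\tau:=\frac12\ln2>0.34$. Indeed, keeping two terms of each factor and applying Cauchy–Schwarz,

$$\big((1+\xi)^3-1\big)\big(e^{\tau/\xi}-1\big)\ge3\tau(1+\xi)\Big(1+\frac\tau{2\xi}\Big)\ge3\tau\big(1+\sqrt{\tau/2}\big)^2>1.02\cdot1.41^2>2.$$

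Thus $|Z|\le\sqrt n\;2^{(\log n)/2}\le n$. ∎

## 4 The Kernel Case

We work under the standing assumptions of [9, Section 5]. The kernel $k\not\equiv0$ is symmetric and bounded, and has a finite or countable expansion

$$k(x,y)=\sum_j\lambda_j\phi_j(x)\phi_j(y),\qquad|\phi_j(x)|\le C_k\qquad(x,y\in C).\tag{6}$$

The eigenvalues $\lambda_j$ may have either sign. Let $(a_j)$ be a bounded sequence of nonzero reals for which $R_A:=C_k\big\|(\sqrt{|\lambda_j|}/a_j)_j\big\|_{\ell_2}$ is finite. The feature map and the diagonal operator $A:\ell_2\to\ell_2$ are

$$\Phi(x):=\big(\sqrt{|\lambda_j|}\,\phi_j(x)\big)_j,\qquad A(v_j)_j:=(R_Aa_jv_j)_j.\tag{7}$$

Fix a sample $X^m=(x_1,\dots,x_m)$ in $C$, and put $S_{\Phi(X^m)}w:=(\langle w,\Phi(x_i)\rangle)_{i\le m}$. The weight vectors range over the ellipsoid $\Lambda AU$. The operator to be bounded is therefore, as in diagram (30) of [9],

$$T:=\Lambda\,S_{\Phi(X^m)}A:\ \ell_2\to\ell_\infty^m.\tag{8}$$

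**Theorem 3 (Entropy numbers of linear programming machines)** *For all $m,t\ge1$ and $n\ge2$,*

$$\epsilon_n(T)\le\sqrt6\,\|A\|^2\Lambda\,\log^{-1/2}n\ \log^{1/2}\Big(1+\frac m{\log n}\Big),\tag{9}$$

$$\epsilon_t(T)\le\Lambda\,\epsilon_t(A^2),\tag{10}$$

$$\epsilon_{nt}(T)\le\sqrt6\,\Lambda\,\log^{-1/2}n\ \log^{1/2}\Big(1+\frac m{\log n}\Big)\,\epsilon_t(A^2).\tag{11}$$

*Moreover $(f(x_i))_{i\le m}\in TU$ for every $f\in\Lambda\mathcal F_1$. Hence the same bounds hold for $\Lambda\mathcal F_1$ in the $\ell_\infty^m$ metric of any sample.*

**Proof** Put $u(x):=\big(\sqrt{|\lambda_j|}\,\phi_j(x)/(R_Aa_j)\big)_j$. Then $\Phi(x)=Au(x)$, and $u(x)\in U$ by the definition of $R_A$. Let $S$ be the operator of Proposition 2 with $u_i:=u(x_i)$. Since $A$ is self-adjoint,

$$T=\Lambda SA^2.$$

Suppose that $t$ balls with radius $\delta$ and centers $b_h$ cover $A^2U$, and that $n$ balls with radius $\eta$ and centers $p_l$ cover $SU$. Then the $nt$ balls with radius $\Lambda\delta\eta$ and centers $\Lambda(Sb_h+\delta p_l)$ cover $TU$. Therefore

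$$\epsilon_{nt}(T)\le\Lambda\,\epsilon_n(S)\,\epsilon_t(A^2)\qquad(n,t\ge1).\tag{12}$$

Taking $n=1$ gives (10), because $\|S\|\le1$. Inserting (4) gives (11), and the case $t=1$ of (11) gives (9).

Finally, let $J:=\operatorname{diag}(\operatorname{sign}\lambda_j)$. Then (6) reads $k(y,x)=\langle A^2Ju(y),u(x)\rangle$. So $f=\sum_i\alpha_ik(y_i,\cdot)\in\Lambda\mathcal F_1$ has sample values $Tv$, where $v:=\Lambda^{-1}\sum_i\alpha_iJu(y_i)\in U$. ∎

Inequalities (9)–(11) are (27)–(29) of [9], with the constants $5.3771$, $6$ and $6\cdot5.3771$ replaced by $\sqrt6$, $1$ and $\sqrt6$. Since $2\sqrt6<4.9$, all three constants remain below the original ones even if the centers must lie in the set being covered.

## 5 A Remark on the Printed Statement

In [9], the factor $\log(1+m/\log n)$ is printed with exponent $-1/2$, whereas the Maurey–Carl inequality gives $+1/2$. Also, the statement there writes $T=S_{\Phi(X^m)}\Lambda$, omitting the factor $A$ that appears in its proof. One example shows that neither can be read literally.

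Let $m\ge2$ be a power of $2$, and let $C=\{1,\dots,m\}$ carry the uniform probability measure. Take the rows of an $m\times m$ Hadamard matrix as $\phi_1,\dots,\phi_m$. For $s>0$ put $\lambda_j=s/m$, $a_j=1$, $C_k=\Lambda=1$ and $x_i=i$. Then $k(x,y)=s\,\delta_{xy}$ and $A=\sqrt s\,I$.

The $2m$ vectors $\pm se_i$ are sample values of functions in $\mathcal F_1$, and their mutual distances are at least $s$. So both $\epsilon_m(\mathcal F_1)$ and $\epsilon_m(T)$ are at least $s/2$. With an exponent $\theta$ on the second logarithm, the right hand sides of (9) and (11) at $n=m$, $t=1$ would be of order $s(\log m)^{\theta-1/2}$. Letting $m\to\infty$ rules out every $\theta<1/2$, whatever the constant. The exponent in Theorem 3 is thus the best possible.

Similarly, $S_{\Phi(X^m)}$ maps the unit vectors $\pm\Phi(i)/\sqrt s$ to $\pm\sqrt s\,e_i$, so $\epsilon_m(S_{\Phi(X^m)})\ge\sqrt s/2$. For fixed $m$, all three bounds are $O(s)$. Without the factor $A$ in (8) they would fail as $s\to0$.

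## 6 Discussion

The whole proof consists of the minimization (3), the sum (5) and the composition of two covers in (12). It treats all $m\ge1$ and $n\ge2$ at once. The sharp logarithm appears because each center is specified by a point of $\mathbb Z^m$ in an $\ell_1$ ball. No real coefficients, function values or order of updates have to be recorded.

We have proved only the Hilbert space case of the Maurey–Carl inequality, which is all that the theorem needs, and we do not claim that $\sqrt6$ is optimal. Estimates of $\epsilon_t(A^2)$ for particular kernels can be inserted into (10) and (11) exactly as in [9].

## References

[1] J. Bourgain, A. Pajor, S.J. Szarek, and N. Tomczak-Jaegermann. On the duality problem for entropy numbers of operators. In *Geometric Aspects of Functional Analysis*, pages 50–63. Springer, 1989.

[2] B. Carl. Inequalities of Bernstein-Jackson-type and the degree of compactness of operators in Banach spaces. *Ann. Inst. Fourier*, 35(3):79–118, 1985.

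[3] B. Carl and A. Pajor. Gelfand numbers of operators with values in a Hilbert space. *Invent. Math.*, 94:479–504, 1988.

[4] B. Carl and I. Stephani. *Entropy, Compactness and the Approximation of Operators.* Cambridge University Press, 1990.

[5] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19(2):175–220, 1999.

[6] X. Li, Z. Sha, J. Jiang, J. Gao, and A. Han. Nearly tight Rademacher bounds for sparsely activated neural networks. arXiv:2609.09130, 2026.

[7] J.E. Mazo and A.M. Odlyzko. Lattice points in high-dimensional spheres. *Monatsh. Math.*, 110:47–61, 1990.

[8] A. Pajor and N. Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. *Proc. Amer. Math. Soc.*, 97:637–642, 1986.

[9] A.J. Smola, R.C. Williamson, and B. Schölkopf. Generalization bounds for convex combinations of kernel functions. NeuroCOLT2 Technical Report NC2-TR-1998-022, 1998.

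[10] T. Tao. Structure and randomness in combinatorics. arXiv:0707.4269, 2007.

[11] V. Temlyakov. A remark on entropy numbers. arXiv:2008.13030, 2020.

[12] R. Tibshirani. Regression shrinkage and selection via the lasso. *J. Roy. Statist. Soc. B*, 58(1):267–288, 1996.

[13] L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In *IEEE Conference on Computational Complexity*, 2009.

[14] R.C. Williamson, A.J. Smola, and B. Schölkopf. Entropy numbers of linear function classes. In *Conference on Computational Learning Theory*, 2000.

[15] T. Zhang. Covering number bounds of certain regularized linear function classes. *J. Mach. Learn. Res.*, 2:527–550, 2002.
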